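# How Much Deterministic Robustness Does Probabilistic Robustness Imply

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is probabilistically robust if at most a fraction $\kappa$ of its $L^\infty$ vicinity of size $\epsilon$ is classified differently. Probabilistic robust accuracy is known to be limited by the Bayes error for deterministic robustness in a smaller vicinity, whose size is of order $\epsilon/n$ in dimension $n$. This size cannot be improved for arbitrary distributions. We show that it is too small by a factor of order $\sqrt n$ once the inputs carry Gaussian noise of any fixed level $\sigma>0$. The correct size is $\Phi^{-1}(1-\kappa)/(\Lambda\sqrt n)$, where $\Lambda=\Lambda(\epsilon,\sigma)$ solves a one-dimensional variational problem. Below this size, voting turns the probabilistic robust accuracy of every classifier into deterministic robust accuracy, up to an error $O(n^{-1/5})$. Above it, the comparison fails even between optimal classifiers. Nothing is assumed about the labels, the number of classes, or the data before noise. We also find the exact limit of the optimal probabilistic robust accuracy in the two-class Gaussian model. It can exceed $0.999$ when no linear classifier exceeds $1/2$.

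## 1 Introduction

Small changes to an input can change the prediction of a neural network [13]. Deterministic robustness forbids all such changes within a vicinity, and this costs accuracy even for an optimal classifier [2, 14, 16]. Probabilistic robustness tolerates them in a fraction $\kappa$ of the vicinity [10]. To choose between the two requirements, one needs to know how much weaker the second one is.

Zhang and Sun [17] approached this question through Bayes error. For the $L^\infty$ vicinity of size $\epsilon$ in $\mathbb R^n$, they bounded probabilistic robust accuracy by the optimal deterministic robust accuracy at size
$$\delta_0=\epsilon\big(1-(2\kappa)^{1/n}\big)\approx \frac{\epsilon}{n}\ln\frac1{2\kappa}.$$
They used the smallness of $\delta_0$ to explain why probabilistic robustness is cheap in high dimension. The order $\epsilon/n$ is also the tight certificate for voting over a cube [8, 9]. However, a linear classifier with equal weights needs an $L^\infty$ margin of order $\epsilon/\sqrt n$ to be probabilistically robust. Can other classifiers exploit the gap between these two orders? What is the true dependence on $\kappa$?

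This work answers both questions for every distribution whose inputs contain Gaussian noise of level $\sigma$. The smaller vicinity has size exactly
$$\frac{\Phi^{-1}(1-\kappa)}{\Lambda\sqrt n},\qquad\text{where}\qquad \max\Big\{\frac3{\epsilon^2},\frac1{2\epsilon\sigma}\Big\}\le\Lambda^2\le\frac3{\epsilon^2}+\frac3{\epsilon\sigma}$$
(Theorem 3.8). The reason is that, at a typical input, voting over a cube obeys the same law as Gaussian smoothing with standard deviation $1/\Lambda$ (Theorem 3.7). A cruder bound holds with explicit constants in every dimension, and improves on the order $\epsilon/n$ once $\sigma\gg\epsilon/n$ (Theorem 3.4). The same method solves the two-class Gaussian model over all classifiers (Theorem 4.1).

The input noise does not act as an additional smoothing step, because the attacker sees the noisy input before moving it. A move of size $\epsilon/\sqrt n$ in each coordinate leaves only a fraction $e^{-\Theta(\sqrt n)}$ of the vicinity in place, and there are $2^n$ such moves. An argument based on overlapping vicinities therefore gives nothing at this scale. We instead let the attacker move one coordinate at a time, and show that every gain must be paid for with variance.

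## 2 Preliminary and Problem Definition

We fix the two notions of robustness, recall the known bound, and state the problem.

### 2.1 Robustness in Classification

Let $(\mathbf x,y)\sim D$, with $\mathbf x\in\mathbb R^n$ and $y$ one of $K$ labels. A classifier $h$ is a Borel map from inputs to labels. Let $\mathbb V_\delta(x)=\{x':\|x'-x\|_\infty\le\delta\}$, and let $\mathbf U$ be uniform on $[-\epsilon,\epsilon]^n$. For a bounded Borel function $f$, put $Tf(x)=\mathrm E f(x+\mathbf U)$. The vote shares and the voting classifier are
$$\mu_k=T\mathbf 1_{h=k},\qquad h^\dagger(x)=\arg\max_k\mu_k(x),$$
with ties broken in a fixed order. Following [17], for $0<\kappa<1/2$ we define
$$\begin{aligned}
\Upsilon^+_{\rm prob}(D,h,\kappa)&=P\big(h(\mathbf x)=y\ \text{ and }\ \mu_y(\mathbf x)\ge1-\kappa\big),\\
\Upsilon^+_{\rm rob}(D,h,\delta)&=P\big(h=y\text{ throughout }\mathbb V_\delta(\mathbf x)\big).
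\end{aligned}$$
Probability measures are completed, so the second event is measurable. The Bayes error for either notion is one minus the supremum of the accuracy over $h$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $z_\kappa=\Phi^{-1}(1-\kappa)$.

### 2.2 An Upper Bound from Overlapping Vicinities

Suppose that $\mu_k(x)\ge1-\kappa$ and $\mu_l(x')\ge1-\kappa$ with $k\ne l$. Then the vicinities of $x$ and $x'$ share at most a fraction $2\kappa$ of their volume, which forces $\|x-x'\|_\infty\ge2\delta_0$. This is the origin of the size $\delta_0$.

**Remark 2.1.** Some assumption on $D$ is needed to improve on $\delta_0$. Put two equally likely classes at the points $\pm\delta_0(1,\dots,1)$. Split the overlap of their vicinities by the sign of $\sum_i x_i$, and give the rest of each vicinity its own label. This classifier has probabilistic robust accuracy $1$. The deterministic robust accuracy at size $\delta_0$ is at most $1/2$ for every classifier.

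### 2.3 Problem Definition

**Definition 2.2.** A distribution $D$ is *$\sigma$-smooth* if $\mathbf x=\mathbf c+\mathbf X$, where $\mathbf X\sim N(0,\sigma^2I_n)$ and $\mathbf c$ is any random vector independent of $\mathbf X$. The label may depend on $(\mathbf c,\mathbf X)$ in any way.

This is the input model of smoothed analysis [12]. It covers any data observed with independent Gaussian sensor noise, and any Gaussian mixture with covariances at least $\sigma^2I_n$. For fixed $\epsilon,\sigma,\kappa$, we seek the largest size $\delta=\delta(n)$ such that
$$\sup_h\Upsilon^+_{\rm prob}(D,h,\kappa)\le\sup_h\Upsilon^+_{\rm rob}(D,h,\delta)+o(1)\tag{1}$$
as $n\to\infty$, uniformly over $\sigma$-smooth distributions.

## 3 Method

We begin with the attacker's gain in one coordinate. We then combine the coordinates, first crudely and then sharply, and deduce the answer to (1).

### 3.1 Modelling an Attack on One Coordinate

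Let $X\sim N(0,\sigma^2)$ have density $\rho$. Let $U$ be independent of $X$ and uniform on $[-\epsilon,\epsilon]$, and put $Z=X+U$. For a bounded Borel function $F:\mathbb R\to\mathbb R$, define
$$TF(x)=\mathrm EF(x+U),\qquad V_F(x)=\operatorname{Var}F(x+U),\qquad\mathcal E(F)=\mathrm EV_F(X).$$
The function $TF$ is Lipschitz. The constant in our results is
$$\Lambda=\sup_{F:\ \mathcal E(F)>0}\frac{\mathrm E|(TF)'(X)|}{\sqrt{\mathcal E(F)}}.\tag{2}$$
We also put $\bar\Lambda=\big(3/\epsilon^2+3/(\epsilon\sigma)\big)^{1/2}$.

**Lemma 3.1.**

(a) We have $\max\{3/\epsilon^2,\,1/(2\epsilon\sigma)\}\le\Lambda^2\le\bar\Lambda^2$.

(b) There is $\gamma=\gamma(\epsilon,\sigma)>0$ such that, for all bounded $F$ and all $\phi\in L^2(\rho)$,
$$\mathcal E(F)\ge\gamma\operatorname{Var}F(Z),\qquad \mathrm E\big[\mathrm E[\phi(X)\mid Z]^2\big]\le\mathrm E\phi(X)^2-\gamma\operatorname{Var}\phi(X).$$

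The proof is in Appendix A.1. By (a), $1/\Lambda$ has order $\sqrt{\epsilon\min(\epsilon,\sigma)}$. When $\sigma\gg\epsilon$, it approaches the standard deviation $\epsilon/\sqrt3$ of $U$.

An *attack* moves a coordinate $x$ to $x+a/\sqrt n$ for some $a\in A(x)$. We use two kinds, each with a *strength* $\theta>0$.

- The *full attack* has $A(x)=[-r,r]$ and $\theta=r\Lambda$.
- A *fixed attack* has $A(x)=\{w(x)\}$ with $w\in C_c^\infty(\mathbb R)$. Its strength is any $\theta>0$ such that $|\mathrm E[w(X)(TF)'(X)]|\le\theta\sqrt{\mathcal E(F)}$ for all $F$. Fixed attacks are needed only in Section 4.

The attacker's best value and gain are
$$MF(x)=\sup_{a\in A(x)}TF(x+a/\sqrt n),\qquad\Delta_F=MF-TF.$$
Adding a constant to $F$ does not change $\Delta_F$, and $\Delta_{F+G}\le\Delta_F+\Delta_G$.

Below, $C$ and $c$ denote positive constants that may change between lines. They may depend on $\epsilon$, $\sigma$, the attack and the stated tolerances. They never depend on $n$ or on the function being attacked.

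**Lemma 3.2.** For $n\ge C$ and all bounded $F$,
$$|\Delta_F|\le Cn^{-1/2}\|F\|_\infty,\qquad \mathrm E|\Delta_F(X)|\le Cn^{-1/2}\|F(Z)\|_{4/3},\tag{3}$$
$$\mathrm E\Delta_F(X)\le\theta n^{-1/2}\sqrt{\mathcal E(F)}+Cn^{-1}\|F(Z)\|_2.\tag{4}$$
For every $n$, a full attack with $\delta=r/\sqrt n\le\sigma/2$ satisfies
$$\mathrm E\Delta_F(X)\le2\bar\Lambda\delta\sqrt{\mathcal E(F)}.\tag{5}$$

The proof is in Appendix A.2. Intuitively, a coordinate can move the vote only if it also contributes variance to the vote. This fails at a worst-case point, but it holds on average over $X$.

### 3.2 A Bound in Every Dimension

Let $f:\mathbb R^n\to[0,1]$ be Borel. Put $f_0=f$, and obtain $f_i$ by applying $M$ to the $i$-th variable of $f_{i-1}$. Each $f_i$ is Borel, since the supremum can be taken over a countable set. Averaging preserves inequalities, so induction on $i$ gives
$$f_n(x)\ge Tf(x+a/\sqrt n)\quad\text{whenever }a_i\in A(x_i)\text{ for all }i.\tag{6}$$

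Let $(X_i,U_i,Z_i)$ be independent copies of $(X,U,Z)$, and put $\mathbf X=(X_1,\dots,X_n)$. Define
$$W_i=(X_1,\dots,X_i,Z_{i+1},\dots,Z_n),\qquad\xi_i=f_i(W_i),$$
$$F_i=f_{i-1}(X_1,\dots,X_{i-1},\,\cdot\,,Z_{i+1},\dots,Z_n).$$
The random function $F_i$ is independent of $(X_i,U_i)$, and
$$\xi_{i-1}=F_i(Z_i),\qquad\xi_i=MF_i(X_i),\qquad\xi_n=f_n(\mathbf X),\qquad\mathrm E[\xi_0\mid\mathbf X]=Tf(\mathbf X).\tag{7}$$
We may therefore apply one-dimensional results conditionally on the coordinates that define $F_i$.

The next lemma removes the dependence on the number of classes. Call $x$ *$\delta$-exceptional* if, for some $k$, we have $\mu_k(x)\ge1-\kappa$ but $h^\dagger(x')\ne k$ at some $x'\in\mathbb V_\delta(x)$.

**Lemma 3.3.** For a set $S$ of labels, let $f_S=\mathbf 1_{h\in S}$. Then
$$P(\mathbf x\text{ is }\delta\text{-exceptional})\le8\max_SP\Big(Tf_S(\mathbf x)\le\kappa,\ \sup_{\mathbb V_\delta(\mathbf x)}Tf_S\ge\tfrac12\Big).$$
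The left side is at least $\Upsilon^+_{\rm prob}(D,h,\kappa)-\Upsilon^+_{\rm rob}(D,h^\dagger,\delta)$.

*Proof.* Fix an exceptional $x$ with its $k$ and $x'$, and let $l=h^\dagger(x')$. Choose $S$ uniformly at random. With probability $1/4$, it contains $l$ and omits $k$. Independently, with probability at least $1/2$, it contains at least half of the weight $\sum_{j\ne k,l}\mu_j(x')$ of the other labels. When both happen, $Tf_S(x)\le\kappa$. Also $Tf_S(x')\ge1/2$, because $\mu_l(x')\ge\mu_k(x')$. Averaging over $\mathbf x$ proves the first claim. The second follows from the definitions. ∎

**Theorem 3.4.** For all $n,\epsilon,\sigma,\delta$, every $\sigma$-smooth $D$ and every classifier $h$,
$$\Upsilon^+_{\rm prob}(D,h,\kappa)\le\Upsilon^+_{\rm rob}(D,h^\dagger,\delta)+\frac{36\,\bar\Lambda\,\delta\sqrt n}{1-2\kappa}.$$

*Proof.* Put $\vartheta=\bar\Lambda\delta\sqrt n$. We show that every Borel $f:\mathbb R^n\to[0,1]$ satisfies
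$$\mathrm E\Big[\sup_{\mathbb V_\delta(\mathbf X)}Tf-Tf(\mathbf X)\Big]\le\sqrt5\,\vartheta.\tag{8}$$
If $\delta>\sigma/2$, then $n\delta/(2\epsilon)\le\vartheta^2$. Since $Tf$ is $1/(2\epsilon)$-Lipschitz in each variable, the left side is at most $\min(1,\vartheta^2)\le\vartheta$.

Otherwise, use the full attack with $r=\delta\sqrt n$. By (6) and (7), the left side is at most
$$d=\mathrm E\xi_n-\mathrm E\xi_0=\sum_i\mathrm E\Delta_{F_i}(X_i),$$
and $d\le1$. For $0\le F\le1$ we have $(MF-\frac12)^2\le(TF-\frac12)^2+\Delta_F$. Hence
$$\mathrm E(\xi_i-\tfrac12)^2-\mathrm E(\xi_{i-1}-\tfrac12)^2\le\mathrm E\Delta_{F_i}(X_i)-\mathrm E\,\mathcal E(F_i).$$
Summing gives $\sum_i\mathrm E\,\mathcal E(F_i)\le\frac14+d\le\frac54$. By (5) and the Cauchy–Schwarz inequality, $d\le2\vartheta\sqrt{5/4}$. This proves (8).

Now condition on $\mathbf c$ and apply (8) to $f_S(\mathbf c+\cdot)$. Markov's inequality and Lemma 3.3 finish the proof, since $16\sqrt5<36$. ∎

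### 3.3 A Gaussian Law for the Vote

To obtain the sharp constant, we replace the square in the last proof by a function adapted to Gaussian smoothing. Fix $\alpha\in(0,1/4)$. On $[0,1]\times[\alpha,1-\alpha]$, define
$$B(s,p)=\Phi\big(\Phi^{-1}(p)-t(s)\big),\qquad t(s)=\sqrt{\alpha^2+\theta^2s}.$$
With $q=\Phi^{-1}(p)$, the partial derivatives are
$$B_s=-\frac{\theta^2\varphi(q-t)}{2t},\qquad B_p=\frac{\varphi(q-t)}{\varphi(q)},\qquad B_{pp}=\frac{tB_p}{\varphi(q)}.$$
Thus $B$ is smooth, with $B_s\le0<B_p$ and $B_{pp}\ge c>0$, and
$$B_s+\frac{\theta^2B_p^2}{2B_{pp}}=0.\tag{9}$$
Equation (9) balances the gain in (4) against the loss that variance causes through convexity. The next lemma makes this precise.

**Lemma 3.5.** Let $n\ge C$ and $0\le s\le1-1/n$. Let $F:\mathbb R\to[\alpha,1-\alpha]$ be Borel, and put $v^2=\operatorname{Var}F(Z)$. There is a function $\psi$ such that, for all $x$,
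$$B\big(s+\tfrac1n,MF(x)\big)-\mathrm EB\big(s,F(x+U)\big)\le\psi(x)+Cn^{-21/20},$$
and
$$\mathrm E\psi(X)=0,\qquad\mathrm E\psi(X)^2\le Cn^{-1/5}(v^2+1/n).$$

Appendix A.3 constructs $\psi$ by explicit formulas, so it is jointly measurable when $F$ depends measurably on other variables.

We need to add these errors conditionally on the input $\mathbf X$. They are not martingale differences, since each depends on both earlier and later coordinates. However, the later coordinates enter only through their perturbed copies, and this is enough.

**Lemma 3.6.** Suppose that each $\psi_i(W_i)$ is square integrable, and has mean zero over $X_i$ when the other entries of $W_i$ are fixed. Then
$$\mathrm E\Big(\sum_i\mathrm E[\psi_i\mid\mathbf X]\Big)^2\le\frac1\gamma\sum_i\mathrm E\psi_i^2.$$

*Proof.* Let $\phi(\mathbf X)$ be square integrable, and put $\phi_i=\mathrm E[\phi\mid W_i]$. Write $\mathrm E_i$ for averaging over $X_i$. The pairs $(X_j,Z_j)$ are independent. So $\phi_{i-1}$ is obtained from $\phi_i$ by taking, in the $i$-th variable alone, the conditional expectation given $Z_i$. Lemma 3.1(b) gives
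$$\gamma\|\phi_i-\mathrm E_i\phi_i\|_2^2\le\|\phi_i\|_2^2-\|\phi_{i-1}\|_2^2.$$
The right sides sum to at most $\|\phi\|_2^2$. Therefore
$$\mathrm E\Big[\phi\sum_i\psi_i\Big]=\sum_i\mathrm E\big[(\phi_i-\mathrm E_i\phi_i)\psi_i\big]\le\gamma^{-1/2}\|\phi\|_2\Big(\sum_i\mathrm E\psi_i^2\Big)^{1/2}.$$
Take $\phi=\sum_i\mathrm E[\psi_i\mid\mathbf X]$. ∎

**Theorem 3.7.** Fix $\epsilon,\sigma,\eta>0$ and an attack of strength $\theta$. For every $n$ and every Borel $f:\mathbb R^n\to[0,1]$, with probability at least $1-Cn^{-1/5}$,
$$\sup_{a:\ a_i\in A(X_i)}Tf\big(\mathbf X+a/\sqrt n\big)\le\Phi\big(\Phi^{-1}(Tf(\mathbf X))+\theta\big)+\eta.\tag{10}$$

*Proof.* By enlarging $C$, we may assume that $n$ is large. Suppose first that $f$ takes values in $[\alpha,1-\alpha]$. Then every $f_i$ does too. Let $v_i^2$ be the variance of the function $F_i$ under the law of $Z$.

We first bound the total variance. For $0\le F\le1$ we have $(MF)^2\le(TF)^2+2|\Delta_F|$. Apply Lemma 3.1(b), and apply (3) to $F_i$ minus its mean. This gives
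$$\mathrm E\xi_i^2-\mathrm E\xi_{i-1}^2\le\mathrm E\big[-\gamma v_i^2+Cn^{-1/2}v_i\big]\le-\tfrac\gamma2\mathrm Ev_i^2+C/n.$$
Summing shows that $\sum_i\mathrm Ev_i^2\le C$.

Apply Lemma 3.5 to $F_i$ with $s=(i-1)/n$, and call the resulting variable $\psi_i(W_i)$. Then $\sum_i\mathrm E\psi_i^2\le Cn^{-1/5}$. Since $U_i$ is independent of $(\mathbf X,Z_{i+1},\dots,Z_n)$, equation (7) gives
$$\mathrm E\big[B(\tfrac in,\xi_i)-B(\tfrac{i-1}n,\xi_{i-1})\,\big|\,\mathbf X\big]\le\mathrm E[\psi_i\mid\mathbf X]+Cn^{-21/20}.$$
Sum over $i$ and use $B(0,p)\le p$ to obtain
$$B(1,f_n(\mathbf X))\le Tf(\mathbf X)+\sum_i\mathrm E[\psi_i\mid\mathbf X]+Cn^{-1/20}.$$
By Lemma 3.6 and Chebyshev's inequality, the right side is at most $Tf(\mathbf X)+\alpha$ with probability at least $1-Cn^{-1/5}$.

For a general $f$, clip its values to $[\alpha,1-\alpha]$. This changes $Tf$ by at most $\alpha$ everywhere. By (6) and $t(1)\le\theta+\alpha$, with the same probability the left side of (10) is at most
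$$\alpha+\Phi\Big(\Phi^{-1}\big(\min\{1,Tf(\mathbf X)+2\alpha\}\big)+\theta+\alpha\Big).$$
The map $(p,t)\mapsto\Phi(\Phi^{-1}(p)+t)$ is uniformly continuous on $[0,1]\times[\theta,\theta+1]$. Choosing $\alpha$ small in terms of $\eta$ and $\theta$ proves (10). ∎

For the full attack, the supremum in (10) runs over all of $\mathbb V_{r/\sqrt n}(\mathbf X)$. The right side is then, up to $\eta$, the bound of Cohen, Rosenfeld and Kolter [6] for Gaussian smoothing with standard deviation $1/\Lambda$.

### 3.4 The Exact Size of the Smaller Vicinity

We can now solve problem (1).

**Theorem 3.8.** Fix $\epsilon,\sigma,r>0$ and $0<\kappa<1/2$.

(a) Suppose that $r<z_\kappa/\Lambda$. There is $C=C(\epsilon,\sigma,\kappa,r)$ such that the following holds for all $n$ and $K$, every $\sigma$-smooth $D$ and every $h$. The input is $(r/\sqrt n)$-exceptional with probability at most $Cn^{-1/5}$, and
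$$\Upsilon^+_{\rm prob}(D,h,\kappa)\le\Upsilon^+_{\rm rob}\big(D,h^\dagger,r/\sqrt n\big)+Cn^{-1/5}.$$
In particular, (1) holds with $\delta=r/\sqrt n$.

(b) Suppose that $r>z_\kappa/\Lambda$. There are $K$ and $c>0$ such that, for all large $n$, some $\sigma$-smooth $D$ with $K$ classes satisfies
$$\sup_h\Upsilon^+_{\rm prob}(D,h,\kappa)\ge\sup_h\Upsilon^+_{\rm rob}\big(D,h,r/\sqrt n\big)+c.$$

Part (b) uses the following classifiers. Write $P_0=N(0,\sigma^2I_n)$.

**Lemma 3.9.** Let $F$ be bounded, with $\mathrm EF(Z)=0$ and $\mathcal E(F)=1$. Put $S_n(x)=n^{-1/2}\sum_iTF(x_i)$. There are classifiers $h_n$ with labels $\pm1$ such that, under $P_0$,
$$P\big(h_n(\mathbf x)=\operatorname{sign}S_n(\mathbf x)\big)\to1,\qquad\mu_{+1}(\mathbf x)-\Phi(S_n(\mathbf x))\to0\ \text{ in probability}.$$
The same holds under any sequence of laws whose densities with respect to $P_0$ are bounded in $L^2(P_0)$.

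The proof is in Appendix A.4.

*Proof of Theorem 3.8.* (a) Choose $\eta>0$ with $\Phi(-z_\kappa+r\Lambda)+\eta<1/2$. Condition on $\mathbf c$, and apply Theorem 3.7 to $f_S(\mathbf c+\cdot)$ with the full attack. Each probability on the right side of Lemma 3.3 is then at most $Cn^{-1/5}$.

(b) By (2), we can choose $F$ as in Lemma 3.9 with $r\,\mathrm E|(TF)'(X)|>z_\kappa$. Approximating $r\operatorname{sign}(TF)'$, choose $w\in C_c^\infty$ with $|w|\le r$ and
$$\beta=\mathrm E[w(X)(TF)'(X)]>z_\kappa.$$
Define $\mathbf X^\pm$ by $X_i^\pm=X_i\pm w(X_i)/\sqrt n$. The density of $X_i^\pm$ is $\rho\cdot(1+O(n^{-1/2}))$, uniformly on $\mathbb R$. So the densities $\ell_\pm$ of $\mathbf X^\pm$ with respect to $P_0$ satisfy
$$\mathrm E\,\ell_\pm(\mathbf X^\pm)=\int\ell_\pm^2\,dP_0=(1+O(1/n))^n\le C.$$

The difference $S_n(\mathbf X^\pm)-S_n(\mathbf X)$ has variance $O(1/n)$. Its mean tends to $\pm\beta$ by dominated convergence. By the central limit theorem, the event $|S_n(\mathbf X)|<(\beta-z_\kappa)/2$ has probability bounded away from zero. Lemma 3.9 and Markov's inequality now give constants $L,p>0$ with the following property. For large $n$, the event $\Omega$ that
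$$h_n(\mathbf X^\pm)=\pm1,\qquad\mu_{\pm1}(\mathbf X^\pm)\ge1-\kappa,\qquad\ell_\pm(\mathbf X^\pm)\le L$$
hold for both signs has probability $p_n\ge p$.

The measures $\nu_\pm=P(\{\mathbf X^\pm\in\cdot\}\cap\Omega)$ are at most $LP_0$. Let $D$ give the label $\pm1$ to the measure $\nu_\pm/(2L)$. Let it give a uniformly random label among $K$ classes to the remainder $P_0-(\nu_++\nu_-)/(2L)$. Its input law is $P_0$, so it is $\sigma$-smooth.

The classifier $h_n$ has probabilistic robust accuracy at least $p_n/L$. On the other hand, $\mathbf X$ lies within $r/\sqrt n$ of both $\mathbf X^+$ and $\mathbf X^-$. Any classifier is therefore deterministically robust and correct on at most one of these two points. Its deterministic robust accuracy is at most $p_n/(2L)+1/K$. Take $K\ge4L/p$ and $c=p/(4L)$. ∎

In words, tolerating a fixed fraction of adversarial examples saves a factor of order $\sqrt n$ in the size of the attack, and no more. The tolerance enters only through the Gaussian quantile $z_\kappa$.

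## 4 Case Study

We apply the results to the two-class Gaussian model with many weak features, which is common in studies of robustness and accuracy [2, 10, 14]. The section is entirely analytical.

**Setup.** Fix $m>0$. Under $D_n$, the label $y$ is uniform on $\{\pm1\}$ and
$$\mathbf x=y\,\frac m{\sqrt n}(1,\dots,1)+\mathbf X.$$
The optimal vanilla accuracy is $\Phi(m/\sigma)$.

**What is the optimal probabilistic robust accuracy?** Fixed attacks give an upper bound that the classifiers of Lemma 3.9 match.

**Theorem 4.1.** As $n\to\infty$, we have $\sup_h\Upsilon^+_{\rm prob}(D_n,h,\kappa)\to\Phi(\Gamma)$, where
$$\Gamma=\max\Big\{0,\ \sup_F\frac{m\,\mathrm E(TF)'(X)-z_\kappa\sqrt{\mathcal E(F)}}{\sqrt{\operatorname{Var}TF(X)}}\Big\}.$$
The supremum is over bounded Borel $F$ for which $TF$ is not constant.

The proof is in Appendix A.5.

**Does the cost of probabilistic robustness vanish in high dimension?** The bound at size $\delta_0$ leaves this possible. Indeed, $\operatorname{sign}\sum_ix_i$ has deterministic robust accuracy $\Phi((m-\delta_0\sqrt n)/\sigma)$, which tends to the vanilla optimum. Theorem 4.1 shows that the cost persists, since
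$$\frac{(m-z_\kappa\epsilon/\sqrt3)_+}{\sigma}\le\Gamma\le\frac{(m-z_\kappa/\Lambda)_+}{\sigma}<\frac m\sigma.$$
For the lower bound, take the identity function clipped at a large level. For the upper bound, use (2) and
$$|\mathrm E(TF)'(X)|=\sigma^{-2}\,|\mathrm E[X\,TF(X)]|\le\sigma^{-1}\sqrt{\operatorname{Var}TF(X)}.$$

**Are linear classifiers close to optimal?** They can be far from optimal. Take $F(z)=\mathbf 1_{z>\epsilon}-\mathbf 1_{z<-\epsilon}$. Then $TF(x)$ is $x/(2\epsilon)$ clipped to $[-1,1]$, and $\mathcal E(F)\le P(|Z|>\epsilon)\le\sigma/(2\epsilon)$. Hence
$$\Gamma\ge\frac{m\,P(|X|<2\epsilon)-z_\kappa\sqrt{2\epsilon\sigma}}\sigma.$$
For $\kappa=0.1$, $m=0.5\epsilon$ and $\sigma=0.04\epsilon$, this gives $\Gamma>3.4$. The limiting accuracy then exceeds $0.999$.

By Ball's theorem [1], every hyperplane section of the unit cube has volume at most $\sqrt2$. So the projection of $\mathbf U$ on a unit vector has density at most $1/(\sqrt2\epsilon)$. A linear classifier therefore needs Euclidean margin at least $(1-2\kappa)\epsilon/\sqrt2>0.56\epsilon$ to be probabilistically robust at a point. The two inputs that share a value of $\mathbf X$ are at distance $2m=\epsilon$, so at most one of them is correct with this margin. Every linear classifier thus has probabilistic robust accuracy at most $1/2$, in every dimension.

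**Must voting preserve probabilistic robustness?** Our proofs use only the deterministic robustness of $h^\dagger$. They do not use the statement in [17] that voting always improves probabilistic robust accuracy, which fails in general. Let $D$ be a point mass at the origin with label $1$, and let $h$ be the indicator of $\mathbb V_\epsilon(0)$. Then $\mathrm E\mu_1(\mathbf U)=(3/4)^n$, so $h^\dagger=1$ on at most a fraction $2(3/4)^n$ of the vicinity. For $n\ge5$, voting lowers the probabilistic robust accuracy from $1$ to $0$.

## 5 Related Work

The closest work is that of Zhang and Sun [17]. The comparison (1), the idea of a smaller deterministic vicinity and the use of voting for this purpose come from there. Bayes error for deterministic robustness is studied in [2, 16], and Theorem 3.8 transfers any lower bound on it to probabilistic robustness. Robey et al. [10] introduced probabilistically robust learning, and found the optimal *linear* classifier in the Gaussian model with an $L^2$ vicinity. Theorem 4.1 optimises over all classifiers for the $L^\infty$ vicinity. Bungert et al. [5] study the existence of minimisers and the small-vicinity limit for smooth decision boundaries.

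Voting is also known as randomised smoothing [6]. For the cube, Lee et al. [9] obtained the tight pointwise radius $2\epsilon(1-(\frac12+\kappa)^{1/n})$. Kumar et al. [8] showed that no certificate based on vote shares reaches $2\epsilon/n$. Theorem 3.7 shows that such worst-case behaviour does not survive Gaussian perturbation of the input. Our radius is consistent with the $n^{-1/2}$ barriers for general smoothing distributions [3, 8, 15].

Several ingredients of the proofs have precedents. Replacing one coordinate at a time is Lindeberg's method, and Bobkov [4] derived a Gaussian inequality by iterating a one-dimensional one. The relaxation (6) resembles adaptive composition in differential privacy, and $B$ is built from the Gaussian trade-off curve of [7]. Composition theorems require each step to be controlled at every input, whereas our steps are controlled only on average. Lemma 3.6 bridges this difference. Bounding robust accuracy by moving the two classes towards each other follows [2, 14].

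## 6 Conclusion

We determined how much deterministic robustness is implied by probabilistic robustness in an $L^\infty$ vicinity. For inputs with Gaussian noise, the smaller vicinity has size $z_\kappa/(\Lambda\sqrt n)$. Voting achieves this size for every classifier, and the constant cannot be increased. The same argument gives the exact limiting Bayes error in the Gaussian model.

**Limitation.** The guarantee holds with high probability over the input noise, so it does not certify a given input. The constant $C$ in Theorem 3.8 is not explicit, and we make no claim that the sharp threshold is visible in the dimensions of current benchmarks. Theorem 3.4 is explicit but loses a constant factor. The example in Theorem 3.8(b) may need many classes, though their number does not depend on $n$.

## A Complete Proofs and Derivations

By rescaling, we take $\epsilon=1$ throughout the appendix. For a bounded Borel $F$, write $u=TF$. Then
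$$u'(x)=\tfrac12\big(F(x+1)-F(x-1)\big)\quad\text{for almost every }x.\tag{11}$$

### A.1 Proof of Lemma 3.1

Define
$$Q(x)=\frac12\int_{x-1}^{x+1}(z-x)\big(F(z)-u(x)\big)^2dz,\qquad b(x)=\mathrm E\big[U\,(F(x+U)-u(x))\big].$$
The function $Q$ is Lipschitz, $|Q|\le V_F$, and $b^2\le V_F/3$. Almost everywhere,
$$Q'=\tfrac12\big[(F(x+1)-u)^2+(F(x-1)-u)^2\big]-V_F-2u'b.$$
The first term is at least $u'^2$ by (11). Also $2u'b\le u'^2/3+3b^2\le u'^2/3+V_F$. Hence
$$u'^2\le3V_F+\tfrac32Q'.\tag{12}$$

Let $\omega(x)=1+\frac1{2\sigma}+\frac{|x|}{2\sigma^2}$. Since $|\omega'|/\omega\le1/\sigma$,
$$|(\rho/\omega)'|\le\frac\rho\omega\Big(\frac{|x|}{\sigma^2}+\frac1\sigma\Big)=2(\omega-1)\frac\rho\omega.$$
Multiply (12) by $\rho/\omega$ and integrate by parts. Using $|Q|\le V_F$, we get
$$\mathrm E\big[u'(X)^2/\omega(X)\big]\le3\,\mathcal E(F).\tag{13}$$

(a) We have $\mathrm E\omega(X)\le1+1/\sigma$. So (13) and the Cauchy–Schwarz inequality give $\Lambda^2\le3(1+1/\sigma)$.

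If $F$ is the identity clipped to $[-R,R]$, then $V_F\le1/3$, and $\mathrm Eu'(X)\to1$ as $R\to\infty$. So $\Lambda^2\ge3$, which also gives $\Lambda^2\ge1/(2\sigma)$ when $\sigma\ge1$. For $\sigma<1$, take $F(z)=\mathbf 1_{z>1}-\mathbf 1_{z<-1}$. Then
$$\mathrm E|u'(X)|=\tfrac12P(|X|<2)\ge0.475,\qquad\mathcal E(F)\le P(|Z|>1)\le\tfrac12\mathrm E|X|=\sigma/\sqrt{2\pi}.$$
Again $\Lambda^2\ge1/(2\sigma)$.

(b) The Gaussian tail bound gives $\int_{|x|}^\infty\rho\le C\rho(x)/\omega(x)$. Put $u_0=u-u(0)$. Integration by parts on each half-line yields
$$\mathrm Eu_0^2\le C\,\mathrm E\big[|u_0u'|/\omega\big]\le C\,(\mathrm Eu_0^2)^{1/2}\big(\mathrm E[u'^2/\omega]\big)^{1/2},$$
where we used $\omega\ge1$. By (13), $\operatorname{Var}u(X)\le C\mathcal E(F)$. Since $\operatorname{Var}F(Z)=\mathcal E(F)+\operatorname{Var}u(X)$, the first inequality of (b) follows.

That inequality says that $T$ has squared norm at most $1-\gamma$, as a map from mean-zero $L^2$ functions of $Z$ to mean-zero $L^2$ functions of $X$. Its adjoint $\phi\mapsto\mathrm E[\phi(X)\mid Z]$ has the same norm. This is the second inequality. ∎

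### A.2 Proof of Lemma 3.2

The first bound in (3) follows from (11).

The density of $Z$ at $z$ is at least $\rho(|z|+1)$, and $\rho(z\pm1)\le e^{2|z|/\sigma^2}\rho(|z|+1)$. By (11) and Hölder's inequality, for each $k\ge0$,
$$\mathrm E\big[e^{k|X|}|u'(X)|\big]\le\mathrm E\big[|F(Z)|\,e^{k(|Z|+1)+2|Z|/\sigma^2}\big]\le C_k\|F(Z)\|_{4/3}.\tag{14}$$
Next, in terms of the positive and negative parts of $u'$,
$$\sup_{|a|\le\delta}u(x+a)-u(x)\le\int_0^\delta\big[(u')_+(x+a)+(u')_-(x-a)\big]da.$$
Integrate against $\rho$, and use $\rho(x\pm a)\le\rho(x)e^{\delta|x|/\sigma^2}$. This gives
$$\mathrm E\Big[\sup_{|a|\le\delta}u(X+a)-u(X)\Big]\le\delta\,\mathrm E\big[|u'(X)|\,e^{\delta|X|/\sigma^2}\big].\tag{15}$$
Both kinds of attack move a coordinate by at most $Cn^{-1/2}$. So (14) and (15), applied to $F$ and $-F$, prove the second bound in (3).

For the full attack, take $\delta=r/\sqrt n$ in (15) and use $e^t\le1+te^t$. The first resulting term is at most $\delta\Lambda\sqrt{\mathcal E(F)}$. The second is at most $Cn^{-1}\|F(Z)\|_2$ by (14). This proves (4).

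For a fixed attack,
$$\mathrm E\Delta_F(X)=\int_0^{1/\sqrt n}\mathrm E\big[w(X)\,u'(X+tw(X))\big]dt.$$
For small $t$, the map $x\mapsto x+tw(x)$ is a diffeomorphism. After changing variables, the integrand equals $\int u'k_t$, where $k_t$ vanishes outside a fixed compact set and $|k_t-w\rho|\le Ct$. Hence
$$\mathrm E\Delta_F(X)\le n^{-1/2}\mathrm E[w(X)u'(X)]+Cn^{-1}\mathrm E|u'(X)|,$$
and (4) follows from (14).

Finally, let $\delta\le\sigma/2$ and put $N=X/\sigma$. Both $\mathrm Ee^{|N|}=2\sqrt e\,\Phi(1)$ and $\mathrm E|N|e^{|N|}=2\sqrt e\,\Phi(1)+\sqrt{2/\pi}$ are less than $4$. So
$$\mathrm E\big[\omega(X)e^{2\delta|X|/\sigma^2}\big]\le4(1+1/\sigma).$$
Now (13), (15) and the Cauchy–Schwarz inequality give (5). ∎

### A.3 Proof of Lemma 3.5

Let $g(x)$ be the left side of the first inequality in the lemma. Put $\Delta=\Delta_F$ and $p_0=\mathrm EF(Z)$. Functions of $x$ inside expectations and norms are evaluated at $X$. By (3), applied to $F-p_0$,
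$$|\Delta|\le Cn^{-1/2},\qquad\mathrm E|\Delta|\le Cn^{-1/2}v.\tag{16}$$

**Large variance: $v>n^{-2/5}$.** We have $B_s\le0$, $B_p$ is bounded, and $B$ is uniformly convex in $p$. So there are $C_1,c_1>0$ with $g\le C_1|\Delta|-c_1V_F$. Put
$$\beta=C_1\mathrm E|\Delta|/\mathcal E(F),\qquad\psi=C_1|\Delta|-\beta V_F.$$
Then $\mathrm E\psi=0$. By (16) and Lemma 3.1(b), $\beta\le Cn^{-1/2}/v\le Cn^{-1/10}$. For large $n$, this gives $\beta\le c_1$ and hence $g\le\psi$. Since $\mathrm EV_F^2\le\mathcal E(F)\le v^2$,
$$\mathrm E\psi^2\le C/n+2\beta^2v^2\le C/n\le Cn^{-1/5}v^2.$$

**Small variance: $v\le n^{-2/5}$.** Let $\tau=n^{-1/10}$, and let $\pi$ be the projection of $\mathbb R$ onto $[p_0-\tau,p_0+\tau]$. Write $F=p_0+G+H$, where $G=\pi\circ F-p_0$. By the Hölder and Chebyshev inequalities,
$$\|H(Z)\|_{4/3}\le v\,P\big(|F(Z)-p_0|>\tau\big)^{1/4}\le v^{3/2}\tau^{-1/2}\le n^{-11/20}.$$
Also $\|G(Z)\|_2\le v$. Apply (4) to $G$ and (3) to $H$. Since $\Delta\le\Delta_G+\Delta_H$,
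$$\mathrm E\Delta\le\theta n^{-1/2}\sqrt{\mathcal E(G)}+Cn^{-21/20}.\tag{17}$$

The gradient of $B$ is Lipschitz, so
$$B(s+\tfrac1n,u+\Delta)-B(s,u)\le\tfrac1nB_s(s,p_0)+B_p(s,p_0)\Delta+R,\tag{18}$$
where $R=C(n^{-1}+|\Delta|)(|u-p_0|+n^{-1/2})$. By (16), $\|\Delta\|_2\le Cn^{-7/10}$. Together with $\|u-p_0\|_2\le v$, this gives
$$\mathrm ER\le Cn^{-11/10},\qquad\|R\|_2\le Cn^{-7/10}.$$

Let $b$ be the minimum of $B_{pp}(s,\cdot)$ on $[p_0-\tau,p_0+\tau]\cap[\alpha,1-\alpha]$. Then $b\ge c$ and $|b-B_{pp}(s,p_0)|\le C\tau$. By Taylor's formula, for all $p,p'\in[\alpha,1-\alpha]$,
$$B(s,p)-B(s,p')-B_p(s,p')(p-p')=\int_{p'}^p(p-\zeta)B_{pp}(s,\zeta)\,d\zeta\ge\tfrac b2\big(\pi(p)-\pi(p')\big)^2.$$
The inequality comes from keeping only the part of the integral between $\pi(p')$ and $\pi(p)$. Take $p=F(x+U)$ and $p'=u(x)$, and average over $U$. We get
$$\mathrm EB(s,F(x+U))-B(s,u(x))\ge\tfrac b2V_G(x).\tag{19}$$

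By (18) and (19),
$$g\le\tilde\psi:=\tfrac1nB_s(s,p_0)+B_p(s,p_0)\Delta+R-\tfrac b2V_G.$$
Use (17), and maximise the resulting quadratic in $\sqrt{\mathcal E(G)}$. This gives
$$\mathrm E\tilde\psi\le\frac1n\Big(B_s(s,p_0)+\frac{\theta^2B_p(s,p_0)^2}{2b}\Big)+Cn^{-21/20}.$$
By (9), the bracket is at most $C\tau$. So $\mathrm E\tilde\psi\le Cn^{-21/20}$. Finally, $V_G\le\tau^2$ and $\mathrm EV_G\le v^2$, so
$$\mathrm E\tilde\psi^2\le Cn^{-7/5}+Cn^{-1/5}v^2.$$
The function $\psi=\tilde\psi-\mathrm E\tilde\psi$ has all the required properties. ∎

### A.4 Proof of Lemma 3.9

Let $h_n(x)=\operatorname{sign}S_n(x)$ on the ball $\|x\|_2^2\le n(\sigma^2+\frac16)$, and let $h_n(x)=\operatorname{sign}\sum_iF(x_i)$ outside it, with $\operatorname{sign}0=+1$. By the law of large numbers, $\mathbf X$ is inside the ball and $\mathbf X+\mathbf U$ is outside it, with probability tending to one. This proves the first claim. It also shows that $\mu_{+1}(\mathbf X)-P(\sum_iF(Z_i)\ge0\mid\mathbf X)$ tends to zero in probability.

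Given $\mathbf X$, the sum $n^{-1/2}\sum_iF(Z_i)$ has independent terms of size $O(n^{-1/2})$ and mean $S_n(\mathbf X)$. Its variance $n^{-1}\sum_iV_F(X_i)$ tends to $1$ in probability. The Berry–Esseen theorem gives the second claim.

For the last statement, a law with density $\ell$ gives an event $\Omega$ probability at most $\|\ell\|_{L^2(P_0)}P_0(\Omega)^{1/2}$. ∎

### A.5 Proof of Theorem 4.1

Each class-conditional law of $D_n$ has a density with squared $L^2(P_0)$ norm $e^{m^2/\sigma^2}$. So events of vanishing probability under $P_0$ have vanishing probability under both classes.

**Lower bound.** A constant classifier has accuracy $1/2$. Now take $F$ with $u=TF$ not constant. By Lemma 3.1(b), we can normalise it so that $\mathrm EF(Z)=0$ and $\mathcal E(F)=1$. This does not change the ratio in the definition of $\Gamma$. Under either class, $yS_n(\mathbf x)$ converges in law to $N(m\,\mathrm Eu'(X),\operatorname{Var}u(X))$. By Lemma 3.9,
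$$\lim_n\Upsilon^+_{\rm prob}(D_n,h_n,\kappa)=\lim_nP\big(yS_n(\mathbf x)\ge z_\kappa\big)=\Phi\Big(\frac{m\,\mathrm Eu'(X)-z_\kappa}{\sqrt{\operatorname{Var}u(X)}}\Big).$$
Taking the supremum over $F$ proves the lower bound.

**Choice of an attack.** Let $\mathcal H$ be the space of mean-zero functions in $L^2(\rho)$. Put $b_0(x)=mx/\sigma^2$, and put $b_w=-(w\rho)'/\rho$ for $w\in C_c^\infty$. Integration by parts gives
$$\langle b_0,TF\rangle=m\,\mathrm E(TF)'(X),\qquad\langle b_w,TF\rangle=\mathrm E[w(X)(TF)'(X)].$$
In particular, $\Gamma\le\|b_0\|<\infty$. The functions $b_w$ are dense in $\mathcal H$, because a function orthogonal to all of them has zero distributional derivative.

For $b$ in the weakly compact ball $\{b\in\mathcal H:\|b\|\le\Gamma\}$, let
$$J(b,F)=\langle b_0-b,TF\rangle-z_\kappa\sqrt{\mathcal E(F)}.$$
This function is affine and weakly continuous in $b$. It is concave in $F$ and continuous for the supremum norm. Under these conditions, Sion's theorem [11] gives $\min_b\sup_FJ=\sup_F\min_bJ$. The right side is at most $0$ by the definition of $\Gamma$. Using both $F$ and $-F$, we obtain $b$ with $\|b\|\le\Gamma$ and
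$$|\langle b_0-b,TF\rangle|\le z_\kappa\sqrt{\mathcal E(F)}\quad\text{for all }F.$$

Fix $\eta\in(0,1)$, and choose $w$ with $\|b_w-(1-\eta)(b_0-b)\|\le\eta z_\kappa\sqrt\gamma/2$. Since $\operatorname{Var}TF(X)\le\mathcal E(F)/\gamma$, the fixed attacks $w$ and $-w$ have strength $(1-\eta/2)z_\kappa$. Moreover, $b_*=b_0-b_w$ satisfies $\|b_*\|\le\Gamma+O(\eta)$.

**Upper bound.** Define $\tilde{\mathbf x}$ by $\tilde x_i=x_i-y\,w(x_i)/\sqrt n$. For each label $y$, apply Theorem 3.7 to $\mathbf 1_{h\ne y}$ with the attack $-yw$. Its strength is less than $z_\kappa$. So $\mu_y(\mathbf x)\ge1-\kappa$ implies $\mu_y(\tilde{\mathbf x})>1/2$, outside an event whose probability is $o(1)$ uniformly in $h$. Hence
$$\Upsilon^+_{\rm prob}(D_n,h,\kappa)\le P\big(h^\dagger(\tilde{\mathbf x})=y\big)+o(1).\tag{20}$$

It remains to find the optimal vanilla accuracy for $(\tilde{\mathbf x},y)$. Given $y$, the coordinates of $\tilde{\mathbf x}$ are independent with density $p_t$, where $t=y/\sqrt n$. Here $p_t$ is the image of $\rho(\cdot-tm)$ under $x\mapsto x-tw(x)$. The function $\log p_t$ is smooth in $t$ near $0$, with derivative $b_*$ at $t=0$. Outside a fixed compact set, $p_t=\rho(\cdot-tm)$. Therefore
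$$\log(p_t/p_{-t})=2tb_*+O(|t|^3)\ \text{ uniformly on }\mathbb R,\qquad\int b_*p_t=t\|b_*\|^2+O(t^2).$$
By the central limit theorem, the log-likelihood ratio of class $+1$ to class $-1$ converges under class $y$ to $N(2y\|b_*\|^2,4\|b_*\|^2)$. Here $b_*\ne0$, since it equals $b_0$ outside a compact set. The optimal vanilla accuracy thus tends to $\Phi(\|b_*\|)\le\Phi(\Gamma+O(\eta))$. Combine this with (20), and let $\eta\to0$. ∎
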